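# Assign-to-Seat under Arbitrary Demand: The Exact Price of Commitment and the Value of Seat Changes

Claude

*Autonomous unpublished manuscript*

We ask how much revenue a railway loses by assigning each passenger a seat at the time of booking. The train has $N$ seats and $M$ legs and starts empty. Demand is exogenous and has a known distribution, but it may be arbitrarily dependent over time. The benchmark is the optimal policy that tracks only the total capacity of each leg.

We show that the worst-case fraction of revenue retained, over all routes, prices and demand processes, is exactly $2N/(5N-3)$, which decreases to $2/5$. The guarantee comes from a randomized seating rule that needs neither prices nor forecasts. It is tight on sufficiently long routes, even when prices are proportional to distance.

We then allow tickets with seat changes that are fixed at booking. For $N\geqslant M$, we prove that $\Theta(\log M)$ changes per passenger are necessary and sufficient to remove the loss entirely. If a fixed fraction $\varepsilon>0$ of the revenue may be lost and $N$ exceeds a polylogarithmic function of $M$, then $O((\log\log M)^3)$ changes suffice.

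*Key words:* revenue management, seat assignment, dependent demand, online interval coloring, seat changes

## 1. Introduction

Network revenue management treats the capacity of a leg as a single number. A railway that prints a seat number on each ticket cannot do so. A passenger needs one seat that is free for the whole journey, and earlier assignments may leave no such seat even though every leg has room. Zhu et al. (2023) introduced a revenue management model with this *assign-to-seat* restriction. Their policies have bounded asymptotic loss for independent arrivals, under a mild condition on the arrival rates. On real booking data, their best policies come within 1.2% of counterparts that ignore the restriction. They left open how the optimal revenues with and without the restriction are related.

Independence matters for this question. When many passengers arrive independently, the mix of itineraries is nearly predictable, and seats can be laid out for it in advance. Holidays, weather and forecast errors move many bookings at once. The seller must then commit to seats before learning which layout is needed. We therefore allow any demand process and study three questions:

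1. How much can immediate seat assignment cost?
2. Can the best guarantee be obtained from a seating rule placed underneath an existing capacity control system?
3. If a ticket may contain seat changes, how many are needed to recover the lost revenue?

We answer the first two questions exactly. Given any policy that respects the leg capacities, our seating rule retains each of its passengers with probability $2N/(5N-3)$. No policy has a better guarantee on all routes, even if it knows the demand distribution and optimizes admission and seating jointly (Theorem 1). The loss does not disappear with scale: on a suitable fixed route, it stays close to 60% for arbitrarily large trains. The best guarantee that we know how to obtain from earlier work is $N/(3N-2)$, which tends to $1/3$.

For the third question, a dyadic rule loses nothing and uses $O(\log M)$ changes per passenger. We prove a matching lower bound for $N\geqslant M$ (Theorem 2). In particular, no fixed number of changes makes seats equivalent to pooled capacity. On large trains, however, exponentially fewer changes recover all but a fixed small fraction of the revenue (Theorem 3).

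These are worst-case results. The guarantees apply to independent arrivals as a special case. The impossibility results use dependent demand and very long routes, and we do not claim that they hold for independent arrivals.

Throughout, $i\to j$ denotes the itinerary consisting of legs $i,\ldots,j$. The *load* of a collection of itineraries on a leg is the number of them that contain it.

We next review related work. Section 2 gives the model, Section 3 treats tickets with one seat, and Section 4 treats seat changes. Section 5 concludes. The remaining proofs are in EC.1 and EC.2.

### Literature Review

**Network Revenue Management.** Besides Zhu et al. (2023), models that commit a particular unit to an interval request are studied by Rusmevichientong et al. (2023), Hu and Wu (2025) and Zhang et al. (2026). These papers design policies under the restriction. We compare the optimal policies with and without it. Dependent demand in other allocation models is studied by Aouad and Ma (2022) and Bai et al. (2023), among others.

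**Online Interval Coloring.** The closest technical work is Kierstead and Trotter (1981). They show that $3N-2$ colors are necessary and sufficient to color online all interval sequences of load at most $N$. Keeping $N$ of these colors at random, in the spirit of Awerbuch et al. (1994), gives the guarantee $N/(3N-2)$. Leonardi and Vitaletti (1998) show that randomization cannot improve the asymptotic factor 3 for coloring.

Both halves of Theorem 1 build on Kierstead and Trotter. We use their levels and adapt their four-block construction. What is new is that the factor becomes exactly $5/2$ when each request needs only a guaranteed probability of service.

**Seat Reservation.** Boyar and Larsen (1999) study algorithms that must accept a request whenever a seat is free. With proportional prices, the competitive ratio is $\Theta(1/M)$, even on sequences that can be fully seated offline. With unit prices, the asymptotic deterministic ratio on such sequences is $1/2$ (Bach et al. 2003). Our seller may reject requests, as in Zhu et al. (2023).

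Seat changes were studied by Boyar et al. (2004). On sequences that can be fully seated offline, they serve $2/3$ of the passengers with one change and $3/4$ with two. They also give a rule that serves everyone when there are twice as many seats as needed offline. We allow arbitrary prices and determine the order of the number of changes needed for no loss at all. A different relaxation, in which earlier assignments may be revised, is studied by Bosek et al. (2020).

## 2. Model

A train has $N$ identical seats and $M$ legs, all initially free. Itinerary $i\to j$ has a fixed price $p_{ij}\geqslant 0$. In each of finitely many periods, at most one request arrives. A *demand process* is any probability distribution over the resulting sequences. The seller knows this distribution, observes only the past and the current request, and does not influence arrivals. Policies may be randomized, and rejected requests are lost.

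A *pooled policy* accepts or rejects each request on arrival, keeping the accepted load at most $N$ on every leg. Interval graphs are perfect, so each accepted passenger can be given a single seat after sales close. Let $V^{\rm pool}$ be the optimal expected revenue of such policies.

An *$s$-change policy* must seat each accepted passenger immediately and irrevocably. It cuts the itinerary into at most $s+1$ consecutive *pieces* and assigns each piece to a seat that is free throughout that piece. Let $V^s$ be the optimal expected revenue of such policies. The case $s=0$ is the assign-to-seat restriction. We study

$$\alpha_s(N,M)=\inf \frac{V^s}{V^{\rm pool}},$$

where the infimum is over all horizons, prices and demand processes with $V^{\rm pool}>0$.

A request sequence is *feasible* if its load is at most $N$ on every leg. We write $p(\sigma)$ for the total price of the requests in a sequence $\sigma$. The following standard reductions let us work with fixed feasible sequences.

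**Lemma 1.**

*(i) Suppose an online rule with at most $s$ changes seats each request of every fixed feasible sequence with probability at least $\alpha$. Then $\alpha_s(N,M)\geqslant\alpha$.*

*(ii) Let $\mathcal F$ be a finite set of feasible sequences with positive total prices. Suppose every randomized $s$-change policy has expected revenue at most $\alpha p(\sigma)$ on some $\sigma\in\mathcal F$. Then some demand process supported on $\mathcal F$ has $V^s\leqslant\alpha V^{\rm pool}$.*

*Proof.* For (i), simulate an optimal pooled policy and pass the requests it accepts to the seating rule. The simulation proceeds as if all of these sales were made. The passed sequence is therefore feasible and independent of the rule's random choices. Conditioning on it proves the claim.

For (ii), the minimax theorem gives a distribution $q$ on $\mathcal F$ with $\sum_\sigma q_\sigma\,{\rm rev}_\pi(\sigma)/p(\sigma)\leqslant\alpha$ for every policy $\pi$. Draw $\sigma$ with probability proportional to $q_\sigma/p(\sigma)$. A pooled policy accepts every request, so $V^s/V^{\rm pool}\leqslant\alpha$. □

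## 3. The Problem without Seat Changes

A small example shows why commitment is costly.

**Example 1.** Let $N=2$ and $M=3$. Requests $1\to1$ and $3\to3$ arrive first. They are followed either by $1\to3$, or by both $1\to2$ and $2\to3$. Both sequences are feasible. If the first two passengers get different seats, then $1\to3$ cannot be served. If they share a seat, then only one of $1\to2$ and $2\to3$ can be served. □

Our first theorem determines how far such losses can accumulate. Define

$$r_N=\frac{2N}{5N-3}.$$

**Theorem 1.** *For every $N$, we have $\inf_M\alpha_0(N,M)=r_N$. More precisely:*

*(i) $\alpha_0(N,M)\geqslant r_N$ for all $N$ and $M$.*

*(ii) For every positive integer $N_0$ and every $\varepsilon>0$, there is an $M$ with the following property. For every positive integer $\theta$, with $N=\theta N_0$ seats and prices $p_{ij}=j-i+1$, some demand process has $V^0\leqslant(r_{N_0}+\varepsilon)V^{\rm pool}$.*

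The route in part (ii) does not depend on $\theta$. Taking $N_0$ large thus gives a fixed route on which arbitrarily large trains lose almost $3/5$ of their revenue.

Part (i) uses the levels of Kierstead and Trotter (1981).

**Definition 1 (Level).** In a feasible sequence, the *level* of a request $I$ is the least $j\geqslant1$ such that the earlier requests of level at most $j$ have load less than $j$ on every leg of $I$. Two requests are *neighbors* if they have the same level and share a leg. A request with two earlier neighbors is a *bridge*. □

Levels are at most $N$, and they are computed from all earlier requests, whether seated or not. The next lemma is due to Kierstead and Trotter.

**Lemma 2.** *Requests of level 1 are pairwise disjoint. On every level, the neighbor graph is a disjoint union of paths.*

A bridge therefore never acquires a later neighbor, so the earlier neighbors of any request are not bridges. This makes the following rule well defined. For $N=1$, the rule simply seats everyone.

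> **Algorithm 1: Randomized Level Assignment** ($N\geqslant2$)
>
> *Before sales begin:*
> 1. With probability $r_N$, reserve seat 1 for level 1. Otherwise, draw $J$ uniformly from $\{2,\ldots,N\}$, and reserve seat 1 for the blue requests of level $J$ and seat $J$ for the red requests of level $J$.
> 2. Reserve each remaining seat $j$ for the bridges of level $j$ with probability $N/(5N-6)$, and otherwise for the red requests of level $j$.
>
> *When a request arrives:*
> 1. Compute its level. If the level is at least 2, color the request as follows.
>    - With no earlier neighbor, choose red or blue by a fresh fair coin.
>    - With one earlier neighbor, use the opposite color.
>    - With two earlier neighbors, use the opposite color if they agree, and no color otherwise.
> 2. If a seat is reserved for a class containing the request, assign that seat. Otherwise, reject the request.

A bridge receives a color half of the time. The bridges therefore need only half as much reserved capacity as a color class. Each level after the first costs $1+1+\frac12$ units of capacity, and $N/(1+\frac52(N-1))=r_N$.

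For part (ii), we follow one uniformly random seat and associate with each request the event that this seat serves it. We show that each additional unit of load can force the union of these events to grow by almost $5/2$ times the guaranteed probability of a single event. The details are in EC.1.

## 4. The Problem with Seat Changes

### 4.1. Removing the Loss Entirely

One seat change resolves Example 1. The next theorem shows that no fixed number of changes is enough in general.

**Theorem 2.**

*(i) If $s\geqslant2\lceil\log_2M\rceil$, then $\alpha_s(N,M)=1$.*

*(ii) There is an absolute constant $c$ such that, whenever $\min\{M,N\}\geqslant2^{c(s+1)}$,*

$$\alpha_s(N,M)\leqslant1-2^{-c(s+1)}.$$

*This holds even with unit prices.*

*Consequently, for $N\geqslant M\geqslant3$, the least $s$ with $\alpha_s(N,M)=1$ is $\Theta(\log M)$.*

Part (i) is the easy direction. It rests on the known optimality of First-Fit for nested families of intervals (see Gyárfás and Lehel 1988).

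> **Algorithm 2: Dyadic Assignment**
>
> Fix a balanced binary tree whose leaves are the legs in order. Cut each itinerary into the maximal tree intervals that it contains. Put each piece on the lowest-numbered seat that is free throughout that piece.

For part (ii), the route consists of many short zones, and through passengers may arrive after any round of local bookings. To be ready for them, the seller must keep the local passengers tightly packed at all times. Their endpoints follow an irrational rotation, which forces the free intervals of the seats to change at logarithmically many length scales. Charging work to separate time scales is an idea from data structure lower bounds (Fredman and Saks 1989, Pătraşcu and Demaine 2006).

### 4.2. Removing Almost All of the Loss

On a large train, logarithmically many changes are needed only to recover the last small fraction of revenue.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $M\geqslant3$, $0<\varepsilon\leqslant1/2$ and $L=\varepsilon^{-1}\ln M$. If $N\geqslant cL^6$ and $s\geqslant c\,\varepsilon^{-2}(\ln L)^3$, then $\alpha_s(N,M)\geqslant1-\varepsilon$.*

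The proof splits passengers at random among groups of seats. Within each group it applies the following deterministic result, in which the route length does not appear.

**Lemma 3.** *For all integers $K\geqslant2$ and $d\geqslant0$, there is a deterministic online rule that seats every sequence of load at most $K^d$ on $(K+1)^d$ seats, with at most $dK^2$ changes per passenger.*

The rule divides the seats recursively into $K+1$ layers. A direct recursion would multiply the number of pieces by $K$ at each depth. The spare layer lets all but one part of an itinerary be seated after a single further round of cuts, so the number of pieces grows only additively.

## 5. Conclusion

Under arbitrary demand, immediate assignment retains exactly $2N/(5N-3)$ of the pooled revenue in the worst case over routes and prices. For trains with at least as many seats as legs, $\Theta(\log M)$ seat changes are necessary and sufficient to remove this loss. All of our guarantees come from seating rules that can be attached to any pooled policy.

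Two questions remain open. The first is whether a number of changes depending only on $\varepsilon$ can retain a $1-\varepsilon$ fraction of the revenue. Theorem 2 shows that at least order $\log(1/\varepsilon)$ changes would be needed. The second is the value of $\alpha_0(N,M)$ on short routes.

# Supplementary Material

## EC.1. Proofs for Section 3

**Proof of Lemma 2.** The statement for level 1 follows from the definition.

Let $I$ have level $j\geqslant2$. Since $I$ did not qualify for level $j-1$, some leg $x(I)\in I$ lies in at least $j-1$ earlier requests of level at most $j-1$. No other request of level $j$ contains $x(I)$. Otherwise, the later of the two would have seen load at least $j$ on that leg from requests of level at most $j$.

Order the requests of level $j$ by these private legs. If two nonconsecutive requests shared a leg, their union would contain the private leg of a request between them. Hence only consecutive requests can be neighbors. □

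**Proof of Theorem 1(i).** By Lemma 1(i), it suffices to show that Algorithm 1 seats each request of a fixed feasible sequence with probability $r_N$. The case $N=1$ is immediate, so let $N\geqslant2$.

Neighbors never share a color, and two bridges are never neighbors. Each reserved class therefore consists of disjoint itineraries, and the assignment is valid.

A request of level 1 is seated with probability $r_N$. Fix a level $j\geqslant2$. Its blue class, its bridges and its red class have a seat with respective probabilities

$$q_{\rm blue}=\frac{1-r_N}{N-1}=\frac3{5N-3},$$

$$q_{\rm bridge}=(1-q_{\rm blue})\frac N{5N-6}=\frac{r_N}2,$$

$$q_{\rm red}=1-q_{\rm bridge}=\frac{4N-3}{5N-3}.$$

In particular, $q_{\rm red}+q_{\rm blue}=2r_N$. When the bridges have a seat, neither color class of that level has one. The reservations are independent of the colors.

A request that is not a bridge has a uniformly random color, so it is seated with probability $(q_{\rm red}+q_{\rm blue})/2=r_N$. Its color is determined by a single coin, found by repeatedly passing to the unique earlier neighbor.

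The two neighbors of a bridge lead back to different coins, because the neighbor graph has no cycle. Their colors are therefore independent, and the bridge receives each color with probability $1/4$. It is seated with probability $q_{\rm bridge}+(q_{\rm red}+q_{\rm blue})/4=r_N$. □

**Proof of Theorem 1(ii).** We may assume $\varepsilon<1$. Put

$$\beta=\frac2{5N_0-3}+\frac{\varepsilon}{2N_0},$$

and choose $\delta>0$ so small that

$$\frac{5N_0-3}2\,\beta-3N_0\delta>1. \tag{EC.1}$$

The proof has three steps.

*Step 1. The route.* We define routes $W_1,W_2,\ldots$, each with a ranking of its legs. The route $W_1$ is a single leg.

To build $W_{j+1}$, take a complete 4-ary tree of height $\lceil1/\delta\rceil$ and assign a block of consecutive legs to each node. The block of a leaf is a copy of $W_j$. If the children of a node have blocks $X_1,\ldots,X_4$, then the block of the node is the concatenation

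$$X_1,\ b,\ X_2,\ c,\ X_3,\ d,\ a,\ X_4,$$

where $a,b,c,d$ are four new legs. The block of the root is $W_{j+1}$.

The legs in the leaves receive the lowest ranks, copy by copy from left to right, with the ranking inside each copy preserved. The new legs come next, with descendants before ancestors, and in the order $a,b,c,d$ at each node.

*Step 2. Some batch is accepted with low probability.* Fix a randomized $0$-change policy. Requests arrive in batches of $\theta$ copies of one itinerary.

Choose a seat uniformly at random, independently of the policy. For a batch $I$, let $E_I$ be the event that this seat receives a member of $I$. The expected fraction of $I$ that is accepted equals $N_0\,\mathbb P(E_I)$. Batches that share a leg have disjoint events.

We choose each batch using only the joint distribution of the earlier events. The resulting sequence is thus fixed, and does not depend on the policy's random choices. We stop as soon as a batch has $\mathbb P(E_I)<\beta$.

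*Claim.* After any history, we can issue batches within an unused copy of $W_j$ so that:

- their load is at most $j\theta$;
- their highest-ranked legs strictly increase in rank;
- either we stop, or the union of their events has probability at least $\frac{5j-3}2\beta-3j\delta$.

For $j=1$, issue one batch. For $j+1$, first apply the claim in every leaf, from left to right, and suppose that we have not stopped. For each node $v$, let $U_v$ be the union of the events of the batches in its block.

Some internal node $v$ has $\mathbb P(U_v\setminus U_{v'})\leqslant\delta$ for all four of its children $v'$. Otherwise we could descend from the root to a leaf while losing more than $\delta$ in probability at each step, for a total loss above 1.

At this node, issue

$$I_1=(a,X_4),\qquad I_2=(X_1,b),$$

and distinguish two cases.

- If $\mathbb P(E_{I_1}\cap E_{I_2})\leqslant\mathbb P(E_{I_1})/2$, put $R=I_2$ and issue $I_4=(b,X_2,c,X_3,d,a)$.
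- Otherwise, issue $I_3=(b,X_2,c)$, put $R=I_3$, and issue $I_4=(c,X_3,d,a)$.

Each block $X_i$ is covered by one new batch, and each of $a,b,c,d$ by at most two. The load is therefore at most $(j+1)\theta$. The highest-ranked legs of $I_1,I_2,I_3,I_4$ are $a,b,c,d$, so the ranks increase.

In the second case, $E_{I_2}$ and $E_{I_3}$ are disjoint. Hence $\mathbb P(E_{I_1}\cap E_R)\leqslant\mathbb P(E_{I_1})/2$ in both cases. Moreover, $I_4$ shares a leg with each of $I_1$ and $R$. If we have not stopped, then

$$\mathbb P(E_{I_1}\cup E_R\cup E_{I_4})\geqslant\tfrac12\mathbb P(E_{I_1})+\mathbb P(E_R)+\mathbb P(E_{I_4})\geqslant\tfrac52\beta.$$

Each of these three itineraries contains an entire child block. Its event therefore meets $U_v$ in probability at most $\delta$. So the union of all events has probability at least $\mathbb P(U_v)+\frac52\beta-3\delta$. Since $U_v$ contains the union for a leaf, the claim follows.

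Apply the claim with $j=N_0$. By (EC.1), we must stop. We have then issued a feasible sequence $\sigma$ whose last batch has expected accepted fraction below $N_0\beta=r_{N_0}+\varepsilon/2$.

*Step 3. The prices.* Let $\Lambda=\lceil8/\varepsilon\rceil$. Replace the leg of rank $k$ in $W_{N_0}$ by $\Lambda^k$ consecutive legs, and set $p_{ij}=j-i+1$. The resulting $M$ depends only on $N_0$ and $\varepsilon$.

An itinerary whose highest rank is $k$ has price between $\Lambda^k$ and $2\Lambda^k$. Highest ranks strictly increase along $\sigma$, so all batches before the last account for at most a fraction $4/\Lambda\leqslant\varepsilon/2$ of $p(\sigma)$. The expected revenue on $\sigma$ is thus at most $(r_{N_0}+\varepsilon)p(\sigma)$.

This route has only finitely many nonempty feasible sequences, so Lemma 1(ii) proves part (ii). Taking $\theta=1$ and using part (i) gives $\inf_M\alpha_0(N,M)=r_N$. □

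## EC.2. Proofs for Section 4

**Proof of Theorem 2(i).** The case $M=1$ is trivial. For $M\geqslant2$, Algorithm 2 produces at most $2\lceil\log_2M\rceil$ pieces per itinerary. Any two pieces are nested or disjoint.

Allow an unlimited supply of seats. We show by induction that a piece $J$ placed on seat $k$ has a leg on which seats $1,\ldots,k$ are all occupied. If every lower seat is occupied throughout $J$, this is clear. Otherwise, let $k'<k$ be the highest seat that is not occupied throughout $J$. Some earlier piece on seat $k'$ meets $J$, and it must be contained in $J$. By induction, it has a leg on which seats $1,\ldots,k'$ are occupied. Seats $k'+1,\ldots,k$ are occupied there too.

A feasible sequence therefore uses at most $N$ seats, and Lemma 1(i) applies. □

**Proof of Theorem 2(ii).** Let $n=2^k$, where $k\geqslant1$ is chosen in Step 4. Let $a_t$ and $b_t$ be the fractional parts of $t\sqrt2$ and $t\sqrt2+\frac12$. Write $\|x\|$ for the distance from $x$ to the nearest integer. We use two facts.

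First, $\sqrt2$ has bounded partial quotients. Hence the number of points $a_1,\ldots,a_t$ in any interval of $[0,1)$ differs from $t$ times its length by $O(\log(t+1))$ (Kuipers and Niederreiter 1974, Chapter 2, Theorem 3.4). So there is an absolute integer $c_0\geqslant1$ such that, with $D=c_0k$,

$$\Big|\,\#\{i\leqslant t:a_i>x\}+\#\{i\leqslant t:b_i\leqslant x\}-t\,\Big|\leqslant D \tag{EC.2}$$

for all $t\leqslant n$ and $x\in[0,1)$.

Second, $\|m\sqrt2\|\geqslant1/(4m)$ for every positive integer $m$, because $|2m^2-q^2|\geqslant1$ for every integer $q$. Since $\|x\|\geqslant\|2x\|/2$ and $\|a_i-b_i\|=1/2$, it follows that for every positive integer $\tau$,

$$\|a_i-b_j\|\geqslant\frac1{16\tau}\qquad\text{whenever }|i-j|<\tau. \tag{EC.3}$$

*Step 1. The demand.* Assume $N\geqslant n+D$, and put $\theta=\lfloor N/(n+D)\rfloor$. Then $N\leqslant2\theta(n+D)$.

The route has $Z=2n(s+1)(n+D)$ consecutive zones. Each zone is a copy of $[0,1)$, divided into $2n+1$ legs by the points $a_t,b_t$ with $t\leqslant n$. In round $t$, every zone receives $\theta$ requests for $[0,a_t)$ and $\theta$ requests for $[b_t,1)$.

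The sequence $\sigma_t$ consists of rounds $1,\ldots,t$, followed by $N-\theta(t+D)$ through requests that cover all zones. It is feasible by (EC.2). The demand process draws $t$ uniformly from $\{1,\ldots,n\}$, and all prices equal 1.

Fix a deterministic $s$-change policy. Its decisions in the first $t$ rounds are the same on $\sigma_t,\ldots,\sigma_n$. In Steps 2 and 3, we suppose that it rejects fewer than $\theta$ requests on every $\sigma_t$.

*Step 2. Some zone is always tightly packed.* Over all $n$ sequences, the through passengers make at most $nsN\leqslant Z\theta$ changes. Fix a zone whose interior contains at most $\theta$ of these changes. From now on, we consider only this zone.

On $\sigma_t$, at least $N-\theta(t+D+2)$ through passengers cross the zone without changing. They use distinct seats that were entirely free in the zone after round $t$. Hence at most $\theta(t+D+2)$ seats carry a local passenger at that time.

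For the analysis, put each rejected local request on a fictitious seat of its own. Then all local requests are seated, and at most $\theta(t+D+3)$ seats are *used* after round $t$.

A *gap* is a used seat together with a maximal free interval of that seat in the zone. Let $G_t$ be the set of gaps after round $t$, with $G_0=\emptyset$. By (EC.2), the load is at least $\theta(t-D)$ everywhere. So the gaps in $G_t$ have total length at most $\theta(2D+3)\leqslant5D\theta$.

Let $G=\bigcup_tG_t$. For $g\in G$, let $\ell_g$ be its length, and let $T_g$ be the number of indices $t$ with $g\in G_t$. These indices are consecutive, because free space only shrinks. Seating a piece creates at most two gaps, and the zone receives $2\theta n$ local requests. Therefore

$$|G|\leqslant4\theta n(s+1),\qquad\sum_{g\in G}T_g\ell_g\leqslant5c_0k\theta n. \tag{EC.4}$$

*Step 3. The gaps must change on every time scale.* Fix $\tau\in\{1,2,4,\ldots,n/2\}$ and $0\leqslant t\leqslant n-\tau$. Define

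$$\phi(x)=\min\Big\{1,\ 16\tau\min_{t<i\leqslant t+\tau}\|x-b_i\|\Big\}.$$

This function takes values in $[0,1]$, is $16\tau$-Lipschitz, and has $\phi(0)=\phi(1)$. By (EC.3), $\phi(a_i)=1$ and $\phi(b_i)=0$ for $t<i\leqslant t+\tau$.

Give an interval $[u,v)$ the weight $\phi(v)-\phi(u)$. On each used seat, the gaps and pieces partition $[0,1)$, so their weights sum to zero. The requests of rounds $t+1,\ldots,t+\tau$ have total weight $\theta\tau$. Hence the total weights of $G_t$ and $G_{t+\tau}$ differ by $\theta\tau$, and

$$\theta\tau\leqslant\sum_{g\in G_t\triangle G_{t+\tau}}\min\{1,16\tau\ell_g\}.$$

There are at least $n/2$ choices of $t$. A given gap belongs to $G_t\triangle G_{t+\tau}$ for at most $2\min\{T_g,\tau\}$ of them. Summing over $t$ and dividing by $2\tau$ gives

$$\frac{\theta n}4\leqslant\sum_{g\in G}\min\{1,T_g/\tau\}\,\min\{1,16\tau\ell_g\}. \tag{EC.5}$$

Now sum (EC.5) over the $k$ values of $\tau$. For a fixed gap, the terms with $\tau\geqslant T_g$ sum to at most 2. So do the terms with $\tau\leqslant1/(16\ell_g)$. Each remaining term is at most 1, and there are at most $1+\max\{0,\log_2(16T_g\ell_g)\}$ of them.

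Put $\lambda=640c_0$. Using $\max\{0,\log_2x\}\leqslant\log_2\lambda+x/\lambda$ and (EC.4), we obtain

$$\frac{k\theta n}4\leqslant4\theta n(s+1)(5+\log_2\lambda)+\frac{k\theta n}8.$$

Thus $k\leqslant c_1(s+1)$, where $c_1=32(5+\log_2\lambda)$.

*Step 4. The loss.* Choose $k=\lfloor c_1(s+1)\rfloor+1$. By Step 3, every deterministic policy rejects at least $\theta$ requests on some $\sigma_t$. Every policy, deterministic or randomized, therefore loses at least $\theta/n$ in expectation.

A pooled policy accepts everything, and $V^{\rm pool}\leqslant2\theta nZ+N\leqslant3\theta nZ$. Hence

$$\frac{V^s}{V^{\rm pool}}\leqslant1-\frac1{3n^2Z}.$$

The quantities $3n^2Z$, $n+D$ and $(2n+1)Z$ are all at most $2^{c(s+1)}$ for an absolute constant $c$. Any additional legs can be left unused. This proves (ii).

The final assertion of the theorem follows from (i) and (ii) for large $M$. For bounded $M\geqslant3$, we need only that zero changes do not suffice. This follows from Example 1 preceded by $N-2$ requests $1\to3$. □

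**Proof of Lemma 3.** We prove a stronger statement by induction on $d$.

*Step 1. The inductive statement.* A *compartment* of depth $d$ has $(K+1)^d$ seats and receives intervals whose total load never exceeds $K^d$. A leg is *full* in the compartment when its load equals $K^d$. Each input is declared to be of one of three kinds.

- An *ordinary* input is any interval.
- An *anchored* input is an interval such that the leg immediately to its right is already full.
- A *final* input is an interval $J$ such that either no earlier input ends at a leg of $J$ other than the last, or no earlier input starts at a leg of $J$ other than the first.

We require that ordinary and anchored inputs contain no leg of an earlier final input.

We claim that the compartment can seat all inputs online, using one piece for each final input, at most $K$ pieces for each anchored input, and at most $1+dK^2$ pieces for each ordinary input. By reflection, the claim then also holds for a *reflected* compartment, whose anchored inputs have a full leg immediately to their left. Lemma 3 is the case in which all inputs are ordinary.

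For $d=0$, the inputs are disjoint and one seat suffices. For $d\geqslant1$, divide the seats into *layers* $1,\ldots,K+1$, each a reflected compartment of depth $d-1$. We cut each input into *parts* and pass them to the layers. Parts of ordinary, anchored and final inputs are called O-parts, A-parts and F-parts.

Fullness is always evaluated just before the current input is added. On every leg of that input, fewer than $K$ layers are then full. We maintain two invariants.

- **(a)** On the last leg of an O-part in layer $i$, all layers below $i$ are full.
- **(b)** On every leg of an A-part in layer $i$, all layers above $i$ are full. The leg immediately after the part is full in layer $i$ or in the whole compartment.

Let $I$ be a new ordinary or anchored input. The invariants have two consequences.

**(c)** *If $y,y+1\in I$ and $y+1$ is not full in layer $i$, then every earlier part of layer $i$ that ends at $y$ is an O-part.* Indeed, earlier F-parts do not meet $I$, and (b) excludes A-parts.

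**(d)** *Suppose all layers above $i$ are full at $y\in I$. Then no earlier O-part in a layer $i'\geqslant i$ ends at $y$, and all layers above $i$ are full from $y$ to the end of $I$.* By (a), such an O-part would make at least $K$ layers full at $y$. For the second assertion, suppose that a layer above $i$ is not full at $y+1\in I$. Then one of its parts ends at $y$, and by (c) it is an O-part, which we have just excluded. Now repeat the argument at $y+1$.

*Step 2. Ordinary inputs.* Scan $I$ from right to left, starting in layer 1. At each leg, raise the current layer until it is not full there, and give the leg to that layer.

Invariant (a) clearly holds for the rightmost part. Suppose the scan gives $y+1$ to layer $i$ and leaves that layer at $y$. Layer $i$ is full at $y$ but not at $y+1$, so an earlier part of it ends at $y$. This is an O-part by (c). By (a), all layers below $i$ are then full at $y$, so (a) holds for the new part. In particular, the scan never reaches layer $K+1$, and there are at most $K$ parts.

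Every part except the leftmost has a full leg of its own layer immediately to its left. Pass these parts to their layers as anchored inputs, and pass the leftmost part as an ordinary input. The total number of pieces is at most $(K-1)K+1+(d-1)K^2\leqslant1+dK^2$.

A-parts and F-parts will be passed to the layers as final inputs, so we must check that a new O-part avoids those in its layer. It avoids F-parts by assumption. If it met an A-part of its layer $i$, then (b) and (d) would make all layers above $i$ full at its last leg. Together with (a), this would give $K$ full layers on a leg of $I$, which is impossible.

*Step 3. Anchored inputs.* Scan $I$ from left to right, starting in layer $K+1$. At each leg, lower the current layer until it is not full there, and give the leg to that layer.

By (d), all layers above the current one are full at the current leg. So the scan never reaches layer 1, there are at most $K$ parts, and (b) holds.

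By (c) and (d), no earlier part in the same layer ends inside a new part before its last leg. Each new part can therefore be passed as a final input, and it is not cut again.

*Step 4. Final inputs.* We first establish two facts.

**(e)** *If no input so far ends at $y$, then every part ending at $y$ is followed by a leg that is full in its layer.* By Step 2, an ordinary input is cut after $y$ only if an earlier O-part ends at $y$. So there can be no first O-part ending at $y$. Any part ending there thus comes from a cut in Step 3, and has the stated property.

**(f)** *If no input so far starts at $y+1$, then every part starting at $y+1$ is preceded by a leg that is full in its layer.* This is true for cuts made in Step 2. It remains to show that Step 3 makes no cut between $y$ and $y+1$. At the first such cut, some layer is full at $y+1$ but not at $y$, so an earlier part of that layer starts at $y+1$. That part must come from a cut in Step 2. But then the layer is full at $y$, a contradiction.

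Now let $J$ be a final input, and suppose that no earlier input ends in $J$ before its last leg $z$. Choose a layer that is not full at $z$. By (e), if this layer were full at a leg $y<z$ of $J$, it would be full at $y+1$, and eventually at $z$. So it is full nowhere on $J$. By (e) again, none of its parts ends in $J$ before $z$. We pass $J$ uncut to this layer as a final input.

If instead no earlier input starts in $J$ after its first leg, choose a layer that is not full at the first leg, and argue in the same way using (f). This completes the induction. □

**Proof of Theorem 3.** Put

$$\eta=\varepsilon/4,\qquad B_0=96L^3,\qquad K=\big\lceil\eta^{-1}\lceil\log_2B_0\rceil\big\rceil.$$

Let $d$ be the least integer with $K^d\geqslant B_0$, and write $B=K^d$ and $Q=(K+1)^d$. Since $d\leqslant\lceil\log_2B_0\rceil\leqslant\eta K$, we have $B\geqslant(1-\eta)Q$. Also $Q\leqslant2KB_0$. It follows that

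$$Q/\eta=O(L^6),\qquad dK^2=O\big(\varepsilon^{-2}(\ln L)^3\big).$$

For a sufficiently large $c$, the hypotheses therefore give $N\geqslant Q/\eta$ and $s\geqslant dK^2$.

Form $m=\lfloor N/Q\rfloor\geqslant(1-\eta)N/Q$ groups of $Q$ seats, and fix a feasible sequence. Independently for each request, choose at most one group, with each group having probability $(1-\eta)B/N$. This is possible because $mB\leqslant N$. A request is sent to some group with probability $m(1-\eta)B/N\geqslant(1-\eta)^3$.

Reject the request if no group is chosen, or if its group already has accepted load $B$ on one of its legs. Otherwise, seat it in that group using Lemma 3.

On any leg, the number of earlier requests sent to the same group is a sum of independent indicators with mean at most $(1-\eta)B$. By the Chernoff bound and a union bound over legs, a request that is sent to a group is rejected with probability at most

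$$M\exp(-\eta^2B/3)\leqslant M e^{-2L}\leqslant\eta.$$

The last inequality uses $\ln M\leqslant L/2$ and $\ln(4/\varepsilon)\leqslant3L/2$.

Each request is thus seated with probability at least $(1-\eta)^4\geqslant1-\varepsilon$. Lemma 1(i) completes the proof. □
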